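# Exact False-Alarm Asymptotics for the Kernel Scan $B$-Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scan $B$-statistic detects a change in distribution by scanning kernel two-sample statistics over blocks of data. Its significance level and average run length are usually approximated by treating these statistics as a Gaussian random field, which they are not, even asymptotically. In this paper, we remove that assumption and find both quantities with relative error tending to zero, for bounded kernels. The false-alarm exponents turn out to be linear in the threshold, not quadratic. The offline exponent is set by a sub-Gaussian variance proxy of the kernel features, and the online exponent by their largest covariance eigenvalue. The offline formula needs only a non-arithmetic condition. The online formula holds for every nontrivial null distribution and all large thresholds of smaller order than the block size.

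**Keywords:** Average run length; Change-point detection; Degenerate $U$-statistics; Kernel methods; Large deviations.

**Subject Classifications:** Primary 62L10; Secondary 60F10, 62G10.

## 1. INTRODUCTION

Suppose that independent observations follow a distribution $P$ up to an unknown time and another distribution afterwards. An offline procedure examines a fixed sample and decides whether such a change took place. An online procedure watches the stream and stops when it sees evidence of one. Each compares a statistic with a threshold $b$, and to choose $b$ one must know how often it is crossed when nothing changes. This is measured by the significance level (SL) offline and by the average run length (ARL) online.

The scan $B$-statistic of Li, Xie, Dai and Song (2015) is a nonparametric statistic for both tasks, built from the maximum mean discrepancy (MMD). Their Theorems 4.1 and 4.2 approximate the SL and the ARL by $e^{-b^2/2}$ and $e^{b^2/2}$ times explicit factors. The derivation treats the statistic as a Gaussian random field, although those authors point out that it does not become Gaussian. They also propose a third-cumulant correction which, for positive skewness, has an exponent of order $b^{3/2}$.

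In this paper, we analyze the statistic itself. Our main contribution is an exact asymptotic formula for the SL (Theorem 4.1) and another for the ARL (Theorem 4.2). When the block sizes are of order $b^2$, which is the scaling of the offline theorem of Li et al., they imply
$$\log \mathrm{SL}=-\frac{sb}{2v}+O(\log b),\qquad \log \mathrm{ARL}=\frac{sb}{2}+O(\sqrt b).$$
The constants $s>0$ and $v\ge1$ are defined in Section 3.3. Thus, as $b\to\infty$, the Gaussian formulas understate the false-alarm rate by a factor $e^{b^2/2-O(b)}$.

We also obtain (1) closed forms in terms of third and fourth cumulants; (2) the exponential limit law of the run length; and (3) the ARL exponent of the kernel CUSUM procedure.

### 1.1. Related Work

Wei and Xie (2026) introduce the online kernel CUSUM, which maximizes scan $B$-statistics over the block size, and approximate its ARL along the lines of Li et al. Song and Chen (2024) use Gaussian approximations with skewness correction for other kernel scans. Kalinke and Gavioli-Akilagun (2025) prove non-asymptotic lower bounds on the ARL of a random-feature detector. Boniece, Horváth and Trapani (2025) and Cai, Hu and Li (2026) calibrate sequential degenerate $U$-statistics through Gaussian chaos approximations. They keep the error level fixed while an initial sample grows, so their results do not give the relative size of a vanishing false-alarm probability. To our knowledge, exact asymptotics have not previously been proved for the scan $B$-statistic.

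The closest rigorous results concern finite-dimensional random walks. Kabluchko and Wang (2014) treat maximal standardized increments of a scalar walk. The role of the variance proxy, and the two regimes in our Corollary 5.1, are found in their work in dimension one. Woodroofe (1979) and Chan and Lai (2003) treat nonlinear boundaries in finite dimension under regularity conditions, and Piterbarg (1991) treats scalar moving sums. Our walk is infinite-dimensional, and Theorem 4.1 places no nondegeneracy or manifold condition on its dominating points.

Several of our tools are borrowed. Mixing exponential tilts and then using nonlinear renewal theory follows Lai and Siegmund (1977). Our auxiliary Gaussian variable is the Hubbard–Stratonovich transform, as in Ellis and Newman (1978), applied here at a stopping time. A finite-dimensional reduction of degenerate Laplace problems appears in Bolthausen (1987). Lemma C.1 is a version, for $U$-statistics, of the Hilbert space Cramér theorems of Osipov (1978) and Yurinskii (1991). The blocking in Appendix C is the method of Pickands (1969).

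We write $|\cdot|$ for Hilbert norms and $\|\cdot\|$ for operator norms. Determinants are Fredholm determinants. The positive constants $c,C$ may change from line to line and do not depend on the threshold or the block sizes.

## 2. BACKGROUND

Let $k$ be a bounded measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal F$. For blocks $X=(x_j)$ and $Y=(y_j)$ of size $B$, the unbiased estimator of the squared MMD (Gretton et al., 2012) is
$$\mathrm{MMD}_u^2(X,Y)=\frac1{B(B-1)}\sum_{j\ne l}\big\langle k(x_j,\cdot)-k(y_j,\cdot),\;k(x_l,\cdot)-k(y_l,\cdot)\big\rangle .\tag{2.1}$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $\mathcal C$ of $k(x,\cdot)$, where $x\sim P$. We assume $\lambda_1>0$, since otherwise (2.1) vanishes under the null.

## 3. SCAN $B$-STATISTICS

There are $N$ reference blocks and one test block. Under the null, the reference samples $X_{i,j}$, $1\le i\le N$, and the test samples $Y_j$ are independent with law $P$. Throughout, $k$, $P$ and $N$ are fixed.

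### 3.1. Offline Change-Point Detection

Let $Z_B$ be the average over $i$ of $\mathrm{MMD}_u^2\big((X_{i,j})_{j\le B},(Y_j)_{j\le B}\big)$, and let $Z_B'=Z_B/\mathrm{Var}[Z_B]^{1/2}$. Then
$$\mathrm{SL}=\mathbb P\Big\{\max_{2\le B\le B_{\max}}Z_B'>b\Big\}.$$

### 3.2. Online Change-Point Detection

Let $Z'_{B,t}$ be the same statistic computed from the indices $t-B<j\le t$. Thus at each step every block drops its oldest sample and receives a fresh one, as in the covariance calculation of Li et al. The procedure stops at
$$T=\inf\{t\ge1: Z'_{B_0,t}>b\},$$
and $\mathrm{ARL}=\mathbb E[T]$.

### 3.3. Representation by a Random Walk

Define i.i.d. centered vectors in $\mathcal F^N$ by
$$\xi_j=\{(N+1)\lambda_1\}^{-1/2}\big(k(X_{i,j},\cdot)-k(Y_j,\cdot)\big)_{i\le N}.$$
Let $\Sigma$ be their covariance operator and $H$ the closure of its range. Then $\xi_j\in H$ almost surely, and $|\xi_j|\le K$ for a constant $K\ge1$. Put
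$$S_n=\sum_{j\le n}\xi_j,\qquad V_n=\sum_{j\le n}|\xi_j|^2,\qquad Q_n=\frac{|S_n|^2-V_n}{\sqrt{n(n-1)}}.$$

**Lemma 3.1 (Random walk representation).** *The eigenvalues of $\Sigma$ are the numbers $\lambda_j/\lambda_1$, together with $N-1$ copies of each $\lambda_j/\{(N+1)\lambda_1\}$. Moreover $Z_B'=Q_B/s$, where*
$$s^2=2\operatorname{tr}\Sigma^2=\frac{2N(N+3)}{(N+1)^2}\sum_j\frac{\lambda_j^2}{\lambda_1^2}.$$

The proof is in Appendix A. From now on we use the rescaled threshold
$$u=sb.$$
Order the eigenvalues of $\Sigma$ as $1=\rho_1=\dots=\rho_m>\rho_{m+1}\ge\cdots$, padding with zeros if $\dim H<\infty$. So $m$ is the multiplicity of $\lambda_1$. Let $H_d$ be the span of the first $d$ eigenvectors, $\Pi_d$ the projection onto it, and $\Pi_d^\perp=I-\Pi_d$.

For $\theta\in H$, let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,\xi\rangle}$ and $\ell_n=\langle\theta,S_n\rangle-n\Lambda(\theta)$. Let $\mathbb P_\theta$ be the tilted measure with likelihood ratios $e^{\ell_n}$. Under it, $\xi$ has mean $z_\theta=\nabla\Lambda(\theta)$ and covariance $\Sigma_\theta=\nabla^2\Lambda(\theta)$. Define
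$$v=\sup_{\theta\ne0}\frac{2\Lambda(\theta)}{|\theta|^2}\in[1,K^2],\qquad \Phi(\theta)=\frac v2|\theta|^2-\Lambda(\theta)\ge0,\qquad \Theta=\{\theta:\Phi(\theta)=0\}.$$
The number $v$ is the optimal sub-Gaussian variance proxy of $\xi$.

## 4. THEORETICAL APPROXIMATIONS

### 4.1. Significance Level of the Offline Scan $B$-Statistic

Fix any finite $d$ with $m\le d\le\dim H$ and $\sum_{j>d}\rho_j\le e^{-35K^2}$. For $a\in H_d$ with $|a|\le2K$, let $\theta_a$ be the unique solution (Lemma A.1) of
$$\theta_a=a+v^{-1}\Pi_d^\perp z_{\theta_a},\qquad\text{and put}\qquad n_a=\frac{u}{v^2|\theta_a|^2}.\tag{4.1}$$
For $\theta\neq0$, set
$$\nu_\theta(y)=e^y\,\mathbb P\{\sup_n\ell_n>y\},\qquad \nu(\theta)=\limsup_{y\to\infty}\nu_\theta(y),$$
and set $\nu(0)=1$. If $\ell_1$ is non-arithmetic, that is, not supported on any $c\mathbb Z$, then the limit exists and
$$\nu(\theta)=\frac1{\mathbb E_\theta\ell_1}\exp\Big\{-\sum_{n\ge1}\frac{\mathbb P(\ell_n>0)+\mathbb P_\theta(\ell_n\le0)}n\Big\}$$
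(Siegmund, 1985, Chapter VIII). Finally, define
$$w(\theta)=\nu(\theta)\exp\Big\{-\frac{\operatorname{tr}\Sigma_\theta+|z_\theta|^2/2}{2v}\Big\}\det\big(I-v^{-1}\Pi_d^\perp\Sigma_\theta\Pi_d^\perp\big)^{-1/2}.$$

We use the following condition.

**(NA)** For every $\theta\in\Theta\setminus\{0\}$, the variable $\ell_1$ is non-arithmetic.

It holds for the Gaussian kernel whenever $P$ has a Lebesgue density. Indeed, for $\theta=(f_i)_{i\le N}\in H\setminus\{0\}$, some $f_i$ is a nonconstant real analytic function. Hence $f_i(X_{i,1})$, and therefore $\ell_1$, has no atoms.

**Theorem 4.1 (SL of the offline scan $B$-statistic).** *Let $b\to\infty$ with $b^2/C_0\le B_{\max}\le\exp(b^{C_0})$ for a constant $C_0$. Let $\mathcal D=\{a\in H_d:0<|a|\le2K,\ n_a\le B_{\max}\}$. Under (NA),*
$$\mathrm{SL}=e^{-u/(2v)}\int_{\mathcal D}\Big(\frac{vn_a}{2\pi}\Big)^{d/2}e^{-n_a\Phi(\theta_a)}\,w(\theta_a)\,da\cdot[1+o(1)].\tag{4.2}$$
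*Without (NA), (4.2) holds up to a factor bounded away from $0$ and $\infty$. In all cases*
$$c\le e^{u/(2v)}\,\mathrm{SL}\le Cu^{d/2}\log B_{\max}.\tag{4.3}$$

The proof is in Appendix B. At the first crossing we add Gaussian noise to $d$ coordinates of the sample mean and let the result $a$ select the tilt $\theta_a$. This gives an exact identity for the SL. Under $\mathbb P_{\theta_a}$ the crossing occurs near the block size $n_a$, and renewal theory gives the overshoot. The dimension $d$ is only a device, and it disappears from the closed forms of Section 5.

### 4.2. ARL of the Online Scan $B$-Statistic

Let $\mathbb S$ be the unit sphere of $H_m$, with uniform probability measure $d\omega$. For $\omega\in\mathbb S$ and small $r>0$, Appendix C constructs the unique $(\theta,\beta)$ with $(\theta/r,\beta)$ near $(\omega,1)$ such that
$$|z_\theta|=r,\qquad \Pi_mz_\theta\in(0,\infty)\,\omega,\qquad \theta-\beta z_\theta\in H_m\cap\omega^\perp .\tag{4.4}$$
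Define
$$\psi(\omega,r)=\frac12-\frac{\langle\theta,z_\theta\rangle-\Lambda(\theta)}{r^2},\qquad D=e^{-\operatorname{tr}\Sigma/2}\prod_{j>m}(1-\rho_j)^{-1/2}.$$
The function $\psi$ is a directional Cramér series. It is smooth and vanishes at $r=0$.

**Theorem 4.2 (ARL of the online scan $B$-statistic).** *If $b\to\infty$ and $b/B_0\to0$, then*
$$\mathbb E[T]=\frac{B_0\,\Gamma(m/2)\,e^{u/2}}{2D\,(u/2)^{m/2}}\Big\{\int_{\mathbb S}e^{u\psi(\omega,\sqrt{u/B_0})}\,d\omega\Big\}^{-1}[1+o(1)],\tag{4.5}$$
*and $T/\mathbb E[T]$ converges in law to the unit exponential distribution.*

The proof is in Appendix C. Some growth of $B_0$ is necessary: since $Q_n\le K^2n$, we have $T=\infty$ when $u\ge K^2B_0$. By (4.5), the threshold for a target ARL is $b\sim(2/s)\log(\mathrm{ARL}/B_0)$, whereas the Gaussian formula suggests the order $\sqrt{\log\mathrm{ARL}}$.

Maximizing over the block size can change the exponent. Consider the kernel CUSUM rule, with blocks updated as in Section 3.2:
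$$T^*=\inf\Big\{t\ge1:\max_{2\le B\le B_{\max}}Z'_{B,t}>b\Big\}.$$

**Corollary 4.1 (ARL of the kernel CUSUM).** *If $b\to\infty$ and $b^2/C_0\le B_{\max}\le b^{C_0}$, then $\log\mathbb E[T^*]=u/(2v)+O(\log b)$.*

All corollaries are proved in Appendix D.

## 5. SKEWNESS AND KURTOSIS CORRECTIONS

For $\omega\in\mathbb S$, let $\kappa_3(\omega)$ and $\kappa_4(\omega)$ be the third and fourth cumulants of $\langle\omega,\xi\rangle$. Put
$$q=\mathbb E[\langle\omega,\xi\rangle^2\xi],\qquad \tilde q=\tfrac12(I-\Sigma)^{-1}\Pi_m^\perp q,\qquad \gamma(\omega)=\frac{\kappa_4(\omega)}{24}-\frac{|\Pi_mq|^2}8+\frac{\langle q,\tilde q\rangle}4,$$
where the inverse is taken on $H_m^\perp$.

**Corollary 5.1 (Closed forms for the SL).** *Let $b$ and $B_{\max}$ be as in Theorem 4.1.*

*(i) If (NA) holds and $\|\Sigma_\theta\|<v$ for all $\theta\in\Theta$, then $\Theta$ is finite and*
$$\mathrm{SL}\sim e^{-u/(2v)}\sum_{\theta\in\Theta\setminus\{0\}}\frac{\nu(\theta)\,e^{-\operatorname{tr}\Sigma_\theta/(2v)-v|\theta|^2/4}}{\det(I-\Sigma_\theta/v)^{1/2}}.$$

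*(ii) If $\Theta=\{0\}$, $\gamma<0$ on $\mathbb S$, and $u^2/B_{\max}\to c_0\in(0,\infty)$, then*
$$\mathrm{SL}\sim\frac{D\,(u/2)^{m/2}e^{-u/2}}{\Gamma(m/2)}\int_{\mathbb S}E_1\big(c_0|\gamma(\omega)|\big)\,d\omega,\qquad E_1(x)=\int_x^\infty\frac{e^{-t}}t\,dt .$$

In case (i), false alarms come from blocks of size of order $b$, and the SL is asymptotically independent of $B_{\max}$. In case (ii), they come from blocks of size of order $b^2$.

For example, let $P$ be uniform on two points and $N=1$. Then $\Lambda(\theta)=2\log\cosh(\theta/\sqrt2)$, and (ii) applies with $m=1$, $s=\sqrt2$, $D=e^{-1/2}$ and $\gamma=-1/24$.

In contrast, skewness forces $v>1$. Let $f$ be a leading eigenfunction of $\mathcal C$, standardized to have mean zero and variance one under $P$. The corresponding direction $\omega$ has $\kappa_3(\omega)=-(N-1)\{N(N+1)\}^{-1/2}\,\mathbb Ef^3$. By Lemma A.1, $v>1$ whenever $N\ge2$ and $\mathbb Ef^3\ne0$. In that case even the weighted chi-square limit of $Q_n$, whose tail exponent is $u/2$, predicts the wrong offline exponent.

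**Corollary 5.2 (Closed form for the ARL).** *Uniformly in $\omega$, we have $\psi(\omega,r)=\kappa_3(\omega)r/6+\gamma(\omega)r^2+O(r^3)$. Hence, if $b=o(B_0^{3/5})$, the integral in (4.5) may be replaced by*
$$\int_{\mathbb S}\exp\Big\{\frac{\kappa_3(\omega)u^{3/2}}{6\sqrt{B_0}}+\frac{\gamma(\omega)u^2}{B_0}\Big\}\,d\omega .$$
*If $b=o(B_0^{1/3})$, it may be replaced by $1$.*

## 6. DISCUSSIONS

Several questions remain. (1) Our results are limits as $b\to\infty$ with $k$, $P$ and $N$ fixed. We give no rate of convergence and no numerical study. The Gaussian formulas may still be useful at moderate thresholds, as the simulations of Li et al. indicate. (2) The constants depend on $P$, and we have not analyzed the effect of estimating them from reference data. (3) Theorem 4.2 does not cover thresholds proportional to $B_0$, and Corollary 4.1 determines the ARL of the kernel CUSUM only up to a polynomial factor.

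## A. REPRESENTATION AND AUXILIARY BOUNDS

*Proof of Lemma 3.1.* We have $\Sigma=\{(N+1)\lambda_1\}^{-1}(I_N+\mathbf 1\mathbf 1^\top)\otimes\mathcal C$, which gives the eigenvalues. By (2.1), $Z_B$ is a positive multiple of $\sum_{j\ne l}\langle\xi_j,\xi_l\rangle=|S_B|^2-V_B$. This sum has variance $2B(B-1)\operatorname{tr}\Sigma^2$. ∎

Put $R_n=|S_n|^2/n=Q_n\sqrt{1-1/n}+V_n/n$. Boundedness gives
$$|Q_n|\le K^2n,\qquad |R_n-Q_n|\le2K^2,\qquad R_n\le R_{n-1}+2K^2.\tag{A.1}$$

We use two published inequalities. Let $\Delta_j$ be the partial sums of i.i.d. centered Hilbert space vectors bounded by $\kappa$.

First, suppose $\mathbb E|\Delta_1|^2\le\sigma^2$, and put $h(x)=(1+x)\log(1+x)-x$. Theorem 3.4 of Pinelis (1994) gives the first inequality in
$$\mathbb P\{\max_{j\le n}|\Delta_j|\ge y\}\le2\exp\Big\{-\frac{n\sigma^2}{\kappa^2}h\Big(\frac{\kappa y}{n\sigma^2}\Big)\Big\}\le2\exp\Big\{-\frac{y^2}{n\kappa^2}\,\frac{h(\kappa^2/\sigma^2)}{\kappa^2/\sigma^2}\Big\}.\tag{A.2}$$
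The second holds for $y\le n\kappa$ because $h(x)/x^2$ decreases, and for $y>n\kappa$ the probability is zero. Taking $\sigma=\kappa$ gives the bound $2e^{-cy^2/n}$.

Second, suppose the covariance operator of $\Delta_1$ has norm at most $\rho$. The inequality of Bousquet (2002) gives
$$\mathbb P\{|\Delta_n|\ge\mathbb E|\Delta_n|+y\}\le\exp\Big\{-\frac{y^2}{2n\rho+4\kappa\mathbb E|\Delta_n|+2\kappa y/3}\Big\}.$$
Since $\mathbb E|\Delta_n|\le\kappa\sqrt n$, for every $\rho'>\rho$ we get
$$\mathbb P\{|\Delta_n|^2\ge nx\}\le Ce^{-x/(2\rho')}\qquad(0\le x\le cn),\tag{A.3}$$
with constants depending only on $\kappa,\rho,\rho'$.

From now on, $\Delta_n=S_n-nz_\theta$ and $U_n=|\Pi_d^\perp\Delta_n|^2/n$.

**Lemma A.1 (The tilts).**

*(i) We have $|\nabla\Phi|^2\le2v\Phi$. Hence $\sqrt\Phi$ is Lipschitz, and $z_\theta=v\theta$ on $\Theta$.*

*(ii) If $\Theta=\{0\}$, then $v=1$. If $v=1$, then $\kappa_3=0$ on $\mathbb S$.*

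*(iii) For $|\theta|\le3K$, we have $\operatorname{tr}(\Pi_d^\perp\Sigma_\theta\Pi_d^\perp)\le e^{-32K^2}$ and $\mathbb E_\theta\exp(\max_{n/4\le j\le n}U_j)\le3$.*

*(iv) The solution $\theta_a$ of (4.1) exists, is unique and is smooth in $a$. It satisfies $|a|\le|\theta_a|\le3K$ and $\theta_a=a+O(|a|^2)$. Every $\theta\in\Theta$ equals $\theta_a$ for $a=\Pi_d\theta$.*

*Proof.* (i) Since $\nabla^2\Phi\le vI$, we have $0\le\Phi(\theta-\nabla\Phi/v)\le\Phi(\theta)-|\nabla\Phi|^2/(2v)$.

(ii) Suppose $v>1$, and let $\theta_j$ be a maximizing sequence in the definition of $v$. It is bounded, because $\Lambda(\theta)\le K|\theta|$. It stays away from $0$, because $2\Lambda(\theta)/|\theta|^2\le1+O(|\theta|)$. Along a subsequence it converges weakly to some $\theta$, and $\Lambda(\theta_j)\to\Lambda(\theta)$ by dominated convergence. So $\Lambda(\theta)>0$ and $\Lambda(\theta)\ge v|\theta|^2/2$, which means $\theta\in\Theta\setminus\{0\}$.

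If $v=1$, then $0\le\Phi(t\omega)=-\kappa_3(\omega)t^3/6+O(t^4)$ for both signs of $t$, so $\kappa_3(\omega)=0$.

(iii) The density of one observation under $\mathbb P_\theta$ is at most $e^{3K^2}$, which gives the trace bound. Apply (A.2) with $\kappa=2K$ and $\sigma^2=e^{-32K^2}$, using $h(x)/x\ge\log x-1$. This yields $\mathbb P_\theta\{\max_{j\le n}|\Pi_d^\perp\Delta_j|^2\ge nx\}\le2e^{-8x}$. So the maximum of the $U_j$ exceeds $x$ with probability at most $2e^{-2x}$.

(iv) By (iii), $y\mapsto v^{-1}\Pi_d^\perp z_{a+y}$ is a contraction of the ball $|y|\le K$ in $H_d^\perp$. Smoothness follows from the implicit function theorem. The fixed point has derivative zero at $a=0$ because $\Sigma$ commutes with $\Pi_d$. The last claim follows from (i) and uniqueness. ∎

**Lemma A.2 (Uniform overshoot).** *For $\theta\ne0$ and $y\ge0$, we have $e^{-K|\theta|}\le\nu_\theta(y)\le1$. Under (NA), if $0\ne\theta_j\to\theta_*\in\Theta$ and $y_j\to\infty$, then $\nu_{\theta_j}(y_j)\to\nu(\theta_*)$. In particular, $w$ is continuous at every point of $\Theta$.*

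*Proof.* Let $\sigma(y)$ be the first $n$ with $\ell_n>y$. Then $\nu_\theta(y)=\mathbb E_\theta e^{y-\ell_{\sigma(y)}}$, and the overshoot is at most $K|\theta|$. This gives the bounds and settles the case $\theta_*=0$.

Let $\theta_*\ne0$, and fix $C\ge\sup_jK|\theta_j|$ and $x>C$. For $y>x$, the strong Markov property at $\sigma(y-x)$ shows that $\nu_{\theta_j}(y)$ is an average of values of $\nu_{\theta_j}$ on $[x-C,x]$.

Under $\mathbb P$, the walks for $\theta_j$ and $\theta_*$ differ by at most $2Kn|\theta_j-\theta_*|$, and the second has negative drift. So their suprema converge almost surely. Hence every limit point of $\nu_{\theta_j}(y_j)$ lies between the infimum and the supremum of $\nu_{\theta_*}$ on $[x-C-1,x+1]$. Now let $x\to\infty$. ∎

## B. PROOF OF THEOREM 4.1

We first derive an exact identity, then study the integral in (4.2), then localize, and finally compute the overshoot. Write
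$$M=B_{\max},\qquad L=(\log u)^2,\qquad \varepsilon=u^{-1/3},\qquad \tau=\inf\{n\ge2:Q_n>u\}.$$
Then $\mathrm{SL}=\mathbb P\{\tau\le M\}$. By (A.1), $\tau>u/K^2$ and $|R_\tau-u|\le4K^2$. Note that $u^Ce^{-cL}\log M\to0$ for all $c,C>0$.

### B.1. Step One: Change-of-Measure

Let $g$ be an independent standard Gaussian vector in $H_d$. On $\{\tau\le M\}$, put
$$a=\frac{\Pi_dS_\tau}{v\tau}+\frac g{\sqrt{v\tau}}.$$
Restricting to $|g|\le L$ changes the SL by a factor $1+o(1)$, and it ensures $|a|\le2K$ for large $u$. When $a$ is fixed below, $g$ denotes the function of the path defined by this equation.

For $\theta=\theta_a$, expanding the square and using (4.1) give
$$\frac{R_n}{2v}=\ell_n-n\Phi(\theta)+\frac{|S_n-nv\theta|^2}{2vn},\qquad \frac{|S_\tau-\tau v\theta|^2}\tau=v|g|^2+U_\tau.\tag{B.1}$$
Given the path, $a$ has density $(v\tau/2\pi)^{d/2}e^{-|g|^2/2}$. Apply Fubini's theorem, and change measure to $\mathbb P_{\theta_a}$ on each event $\{\tau=n\}$. For any event $\mathcal A\subset\{\tau\le M,|g|\le L\}$ determined by $(a,\xi_1,\dots,\xi_\tau)$, (B.1) then gives
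$$\mathbb P(\mathcal A)=\int_{|a|\le2K}\mathbb E_{\theta_a}\Big[\Big(\frac{v\tau}{2\pi}\Big)^{d/2}\exp\Big\{\frac{U_\tau-R_\tau}{2v}-\tau\Phi(\theta_a)\Big\};\mathcal A\Big]da.\tag{B.2}$$

### B.2. Step Two: Properties of the Mixing Measure

On $\{0<|a|\le2K\}$, define $\mu(da)=(vn_a/2\pi)^{d/2}e^{-n_a\Phi(\theta_a)}da$ and
$$\mathcal D^+=\{n_a\le(1+\varepsilon)M\},\qquad \mathcal D^-=\{n_a\le M/(1+\varepsilon),\ n_a\Phi(\theta_a)\le L/2\}.$$

**Lemma B.1.** *We have $c\le\mu(\mathcal D)\le Cu^{d/2}\log M$ and $\mu(\mathcal D^+\setminus\mathcal D^-)=o(\mu(\mathcal D))$.*

*Proof.* For the lower bound, we find a point $a_0$ with $n_{a_0}\le M/2$ and $n_{a_0}\Phi(\theta_{a_0})\le C$.

If $\Theta$ contains some $\theta\ne0$, take $a_0=\Pi_d\theta$. Otherwise $v=1$, and we take $a_0\in H_m$ of norm $C_1u^{-1/2}$ with $C_1$ large. By Lemma A.1, $\Phi(a_0)=O(u^{-2})$ and $\theta_{a_0}-a_0=O(u^{-1})$. Since $\sqrt\Phi$ is Lipschitz, $\Phi(\theta_{a_0})=O(u^{-2})$, while $n_{a_0}\le u^2/C_1^2$.

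On the ball of radius $n_{a_0}^{-1/2}$ about $a_0$, we have $n_a\sim n_{a_0}$ and $n_a\Phi(\theta_a)\le C$. Hence $\mu(\mathcal D)\ge c$.

Next write $a=te$ with $|e|=1$, and let $de$ be surface measure. Then
$$\mu(da)=\Big(\frac u{2\pi v}\Big)^{d/2}\Big(\frac t{|\theta_{te}|}\Big)^de^{-uF(t,e)}\,\frac{dt}t\,de,\qquad F(t,e)=\frac{\Phi(\theta_{te})}{v^2|\theta_{te}|^2}.\tag{B.3}$$
On $\mathcal D^+$, $\log t$ ranges over an interval of length $O(\log M)$. This gives the upper bound. It also shows that the part of $\mathcal D^+$ where $uF>L/2$ has measure $o(1)$.

Let $t_M=v^{-1}\sqrt{u/M}=O(u^{-1/2})$. Since $|\theta_{te}|=t(1+O(t^2))$, the rest of $\mathcal D^+\setminus\mathcal D^-$ has $t=t_M(1+O(\varepsilon))$ and $uF\le L/2$.

The function $F$ is nonnegative and extends smoothly through $t=0$ to negative $t$. Hence $\sqrt F$ is Lipschitz in $t$ near $0$, uniformly in $e$. For $te$ as above and $t'\in[t_M,t_M(1+1/L)]$, the values of $\sqrt{uF}$ at $t$ and $t'$ therefore differ by $O(1/L)$. So $uF(t',e)\le uF(t,e)+C$. The points $t'e$ lie in $\mathcal D$. Comparing along each ray bounds the remaining measure by $C\varepsilon L\,\mu(\mathcal D)$. ∎

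### B.3. Step Three: Localization

Let
$$\mathcal G=\{\tau\le M,\ |g|\le L,\ U_\tau\le L,\ \tau\Phi(\theta_a)\le L\}.$$
Apply (B.2) to $\{\tau\le M,|g|\le L\}\setminus\mathcal G$, split according to $2^j\le\tau<2^{j+1}$.

On such a piece $|a|\le C\sqrt{u/2^j}$, so the volume of the relevant $a$, times $\tau^{d/2}$, is at most $Cu^{d/2}$. By Lemma A.1(iii), the expectation of $e^{U_\tau/(2v)-\tau\Phi}$ over the piece is at most $6e^{-L/2}$. The total is at most
$$Ce^{-u/(2v)}u^{d/2}e^{-L/2}\log M=o(e^{-u/(2v)}).$$

On $\mathcal G$, the second part of (B.1) gives $v|\theta_a|\sqrt\tau=\sqrt u+O(L)$. So $\tau/n_a=1+O(L/\sqrt u)$ and $(\tau-n_a)\Phi(\theta_a)=o(1)$, uniformly. Therefore
$$e^{u/(2v)}\,\mathrm{SL}=[1+o(1)]\int_{\mathcal D^+}\mathcal E(a)\,\mu(da)+o(1),\qquad \mathcal E(a)=\mathbb E_{\theta_a}\big[e^{(u-R_\tau+U_\tau)/(2v)};\mathcal G\big].\tag{B.4}$$
By Lemma A.1(iii), the integrands defining $\mathcal E(a)$ are bounded in $L^2$. In particular $\mathcal E(a)\le C$.

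Now let $a\in\mathcal D^-$, $\theta=\theta_a$ and $n_\pm=\lfloor(1\pm\varepsilon)n_a\rfloor$. By (A.2) on dyadic blocks, the event
$$\Omega=\{|\Delta_n|^2\le nL\text{ for all }n\le n_+\}$$
has $\mathbb P_\theta$-probability $1-o(1)$, uniformly in $a$. Since $v\theta-z_\theta=\nabla\Phi(\theta)$, Lemma A.1(i) gives, on $\Omega$ and for $n\le n_+$,
$$|S_n-nv\theta|\le C\sqrt{nL},\qquad \sqrt{R_n}=\sqrt{un/n_a}+O(\sqrt L).\tag{B.5}$$
As $\varepsilon u\gg\sqrt{uL}$, it follows that on $\Omega$
$$n_-<\tau\le n_+\le M,\qquad u-Q_{n_-}\ge\varepsilon u/2 .$$
Together with (B.1), this shows $\Omega\subset\mathcal G$. Hence $\mathcal E\ge c$ on $\mathcal D^-$. Also $c\le w\le C$ by Lemmas A.1 and A.2. With Lemma B.1, this proves (4.3) and the assertion made without (NA).

### B.4. Step Four: Overshoot

Assume (NA). It remains to show that $\mathcal E(a)-w(\theta_a)\to0$ uniformly on $\mathcal D^-$.

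Take any sequence $u\to\infty$, $a\in\mathcal D^-$. Pass to a subsequence along which $a$ converges, so that $\theta=\theta_a\to\theta_*$. Since $n_a\ge cu$ and $n_a\Phi(\theta)\le L$, we have $\theta_*\in\Theta$. By Lemma A.2, it suffices to prove $\mathcal E(a)\to w(\theta_*)$. We work under $\mathbb P_\theta$.

Over $n_-\le n\le n_+$, Doob's inequality shows that $\Delta_n/\sqrt{n_a}$ varies by $O_P(\sqrt\varepsilon)$. Together with (B.5) and Lemma A.1(i), this shows that $U_n$, $n\Phi(\theta)$ and $|S_n-nv\theta|^2/n$ each vary by $o_P(1)$. Moreover, uniformly over this range and in probability,
$$V_n/n\to\operatorname{tr}\Sigma_{\theta_*}+|z_{\theta_*}|^2,\qquad Q_n/n\to v^2|\theta_*|^2=|z_{\theta_*}|^2 .$$
Using (B.1), we obtain, uniformly over the range,
$$R_n-Q_n=\operatorname{tr}\Sigma_{\theta_*}+\tfrac12|z_{\theta_*}|^2+o_P(1),\qquad \frac{Q_n-u}{2v}=\ell'_{n-n_-}-y+o_P(1).\tag{B.6}$$
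Here $\ell'_j=\ell_{n_-+j}-\ell_{n_-}$, and $y=(u-Q_{n_-})/(2v)\to\infty$ in probability.

Fix $\delta>0$. Let $\sigma$ be the first $j\ge1$ at which either $\ell'_j>y+\delta$, or both $\ell'_j>y-\delta$ and $n_-+j=\tau$. By (B.6), $\sigma=\tau-n_-$ with probability tending to one. The stopping time $\sigma$ always lies between the passage times of $\ell'$ over $y-\delta$ and $y+\delta$. So Wald's likelihood ratio identity gives, on $\{y>\delta\}$,
$$e^{-\delta}\nu_\theta(y+\delta)\le\mathbb E_\theta\big[e^{y-\ell'_\sigma}\mid\xi_1,\dots,\xi_{n_-}\big]\le e^{\delta}\nu_\theta(y-\delta).$$
By Lemma A.2, the two bounds converge in probability to $e^{\mp\delta}\nu(\theta_*)$.

Since $e^{y-\ell'_\sigma}\le e^\delta$, uniform integrability and (B.6) give
$$\mathcal E(a)=e^{-(\operatorname{tr}\Sigma_{\theta_*}+|z_{\theta_*}|^2/2)/(2v)}\;\mathbb E_\theta\big[e^{U_{n_-}/(2v)}e^{y-\ell'_\sigma}\big]+o(1).$$
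The variable $U_{n_-}$ converges in law to $|\Pi_d^\perp G_*|^2$, where $G_*\sim\mathcal N(0,\Sigma_{\theta_*})$. Indeed, Lindeberg's theorem handles the first $l$ coordinates, and the others have total variance at most $e^{3K^2}\sum_{j>l}\rho_j$. By Lemma A.1(iii),
$$\mathbb E_\theta e^{U_{n_-}/(2v)}\to\det(I-v^{-1}\Pi_d^\perp\Sigma_{\theta_*}\Pi_d^\perp)^{-1/2}.$$
Condition on $\xi_1,\dots,\xi_{n_-}$ and let $\delta\downarrow0$ to get $\mathcal E(a)\to w(\theta_*)$. Now (B.4) and Lemma B.1 prove (4.2). ∎

## C. PROOF OF THEOREM 4.2

We first solve (4.4). Put $\theta=r\eta$ and $\zeta=r^{-1}\nabla\Lambda(r\eta)$. Then $\zeta$ is smooth in $(r,\eta)$ and equals $\Sigma\eta$ at $r=0$. The equations for $(\eta,\beta,t)\in H\times\mathbb R^2$ are
$$\Pi_m\zeta=t\omega,\qquad\Pi_m^\perp(\eta-\beta\zeta)=0,\qquad\langle\eta-\beta\zeta,\omega\rangle=0,\qquad|\zeta|^2=1.\tag{C.1}$$
At $r=0$ they are solved by $(\omega,1,1)$. The linearization there is
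$$(\dot\eta,\dot\beta,\dot t)\mapsto\big(\Pi_m\dot\eta-\dot t\omega,\ (I-\Sigma)\Pi_m^\perp\dot\eta,\ -\dot\beta,\ 2\langle\omega,\dot\eta\rangle\big),$$
which is invertible uniformly in $\omega$. The implicit function theorem gives a locally unique solution, smooth in $(\omega,r)$. Hence $\psi$ is smooth, $\psi(\omega,0)=0$, and $\theta-\beta z_\theta=O(r^2)$.

Below, $n=B_0$, $r=\sqrt{u/n}\to0$ and $p_n(u)=\mathbb P\{Q_n>u\}$.

### C.1. Step One: A Single Window

**Lemma C.1.** *If $u\to\infty$ and $u/n\to0$, then*
$$p_n(u)\sim\frac{D\,(u/2)^{m/2-1}e^{-u/2}}{\Gamma(m/2)}\int_{\mathbb S}e^{u\psi(\omega,r)}d\omega .\tag{C.2}$$
*Moreover, $\mathbb P\{Q_n>u,\ |\Pi_m^\perp S_n|>\delta nr\}=o(p_n(u))$ for every $\delta>0$.*

*Proof.* **Localization.** Fix a small $\delta>0$, and let
$$\mathcal N=\{|S_n|\le(1+\delta)nr,\ |\Pi_m^\perp S_n|\le\delta nr\}.$$
Choose $\alpha>1$ with $\alpha^2\rho_{m+1}\le1$. The vector $(\Pi_m+\alpha\Pi_m^\perp)\xi$ has covariance of norm $1$. On $\{Q_n>u\}\setminus\mathcal N$ we have $|(\Pi_m+\alpha\Pi_m^\perp)S_n|^2\ge(1+c)nu$. By (A.3), this event has probability at most $Ce^{-u/2-cu}$. That is negligible, because the right side of (C.2) is $e^{-u/2+o(u)}$. So the second assertion will follow from the first.

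**Tilting.** Let $\Pi_\omega$ be the projection onto $H_m\cap\omega^\perp$, and define
$$\mathcal A_\omega=\{Q_n>u\}\cap\mathcal N\cap\{\langle S_n,\omega\rangle>0,\ |\Pi_\omega S_n|\le|\Pi_mS_n|/u\}.$$
Let $v_{m-1}$ be the volume of the unit ball of $\mathbb R^{m-1}$, with $v_0=1$. For a given $\Pi_mS_n\ne0$, the last condition selects a cap of directions $\omega$ with measure
$$c_u\sim\frac{v_{m-1}\Gamma(m/2)}{2\pi^{m/2}}\,u^{1-m}.$$
Hence $\mathbb P(\{Q_n>u\}\cap\mathcal N)=c_u^{-1}\int\mathbb P(\mathcal A_\omega)\,d\omega$.

Take $\theta$ from (4.4), and put
$$W=\Delta_n/\sqrt n,\qquad\Xi_0=\langle z_\theta,\Delta_n\rangle,\qquad\Xi_1=r\Pi_\omega\Delta_n,\qquad\Xi=\Xi_0\omega+\Xi_1\in H_m .$$
Then $\Xi=\sqrt u\,\mathcal LW$ for a linear map $\mathcal L$ with $\|\mathcal L-\Pi_m\|=O(r)$. Also $R_n=u+2\Xi_0+|W|^2$. The conditions $Q_n>u$ and $|\Pi_\omega S_n|\le|\Pi_mS_n|/u$ become
$$2\Xi_0+|W|^2>V_n/n-o(1),\qquad|\Xi_1|\le|\Pi_mS_n|/(nr).\tag{C.3}$$
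On $\mathcal A_\omega$ we have $|\Xi_1|\le2$, and so $\langle\theta,\Delta_n\rangle=\beta\Xi_0+O(r)$. Thus
$$\mathbb P(\mathcal A_\omega)\sim e^{-u/2+u\psi(\omega,r)}\,\mathbb E_\theta[e^{-\beta\Xi_0};\mathcal A_\omega].$$
Therefore (C.2) follows if, uniformly in $\omega$,
$$u^{m/2}\,\mathbb E_\theta[e^{-\beta\Xi_0};\mathcal A_\omega]\to(2\pi)^{-m/2}v_{m-1}D.\tag{C.4}$$
We prove this along an arbitrary convergent sequence of directions $\omega$.

**Local bounds.** A centered variable with $|X|\le1$ satisfies $|\mathbb Ee^{iX}|\le e^{-\mathbb EX^2/3}$. Hence, for fixed $y\perp H_m$ and for $t\in H_m$ with $|t|=O(\sqrt u)$,
$$|\mathbb E_\theta e^{i\langle t,\mathcal LW\rangle+i\langle y,W\rangle}|\le C_ye^{-c|t|^2}.\tag{C.5}$$
The same bound holds for any fixed fraction of the summands. The inequality of Esseen (1968) bounds the probability of a unit cube by a constant times the integral, over the unit ball, of the modulus of the characteristic function. So any fixed fraction of the sum $\Xi$ falls in a given unit cube with probability at most $Cu^{-m/2}$.

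Split the indices into $J$ nearly equal groups. For a Hilbert-valued sum $Z=\sum_jf(\xi_j)$, let $Z^{(i)}$ omit group $i$. Then $\sum_iZ^{(i)}=(J-1)Z$, and $Z^{(i)}$ is independent of group $i$. So for every unit cube $\mathcal Q$,
$$\mathbb P_\theta\{|Z|>x,\ \Xi\in\mathcal Q\}\le C_Ju^{-m/2}\max_i\mathbb P_\theta\{|Z^{(i)}|>(1-1/J)x\}.\tag{C.6}$$

**Local limit.** Let $G\sim\mathcal N(0,\Sigma)$. If $f$ is continuous and integrable with compactly supported Fourier transform, then Fourier inversion, (C.5) and dominated convergence give
$$u^{m/2}\,\mathbb E_\theta[f(\Xi)e^{i\langle y,W\rangle}]\to(2\pi)^{-m/2}\Big(\int f\Big)\mathbb Ee^{i\langle y,G\rangle}.$$
As in Breiman (1968, Chapter 10), take $f=f_0e^{i\langle x,\cdot\rangle}$ with $f_0>0$ and apply Lévy's continuity theorem. This gives the joint local limit of $\Xi$ and finitely many coordinates of $\Pi_m^\perp W$. The remaining coordinates, and $V_n/n-\mathbb E_\theta|\xi|^2$, are controlled by (C.6) with $J=2$ and Chebyshev's inequality. Hence, weakly on each cube for $\Xi$,
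$$u^{m/2}\,\mathbb P_\theta\{(\Xi,\Pi_m^\perp W,V_n/n)\in\cdot\}\Rightarrow(2\pi)^{-m/2}\,\mathrm{Leb}\otimes\mathrm{Law}(\Pi_m^\perp G,\operatorname{tr}\Sigma).$$

When $\Xi$ and $\Pi_m^\perp W$ are bounded, $\mathcal N$ holds eventually, $\Pi_mW\to0$ and $\Pi_mS_n/(nr)-\omega\to0$. So in the limit, (C.3) reads $\Xi_0>-\chi/2$ and $|\Xi_1|\le1$, where $\chi=|\Pi_m^\perp G|^2-\operatorname{tr}\Sigma$. Integrating $e^{-\Xi_0}$ over this region gives $v_{m-1}\mathbb Ee^{\chi/2}=v_{m-1}D$. This proves (C.4), provided large values of $|\Xi_0|$ are negligible.

**Domination.** For $j\ge0$, the strip $j\le\Xi_0<j+1$ contributes at most $Ce^{-\beta j}$ to (C.4).

Now consider the strip $-j-1\le\Xi_0<-j$. On $\mathcal A_\omega$ we have $|\Delta_n|\le3\delta nr$, so $|\Xi_0|\le3\delta u$. Consequently
$$|\Pi_mW|^2\le6\delta|\Xi_0|+o(1)(1+|W|^2).$$
With (C.3), this forces $|\Pi_m^\perp W|^2\ge(2-7\delta)j-2$.

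Fix $\rho'\in(\rho_{m+1},1)$. Choose $\delta$ small and $J$ large so that $(2-7\delta)(1-1/J)^2>2\rho'$. We have $\|\Pi_m^\perp\Sigma_\theta\Pi_m^\perp\|\to\rho_{m+1}$, $\beta\to1$ and $j=o(n)$. So (C.6) and (A.3) bound the contribution of this strip by $Ce^{-cj}$. ∎

Write $p=p_n(u)$. The function $u\psi(\omega,\sqrt{u/n})$ has derivative $O(r)$ in $u$ and $O(ur/n)$ in $n$. Hence, for $n'=n-O(n/u)$,
$$\frac{p_{n'}(u+y)}p\to e^{-y/2}\quad(y\text{ fixed}),\qquad p_{n'}(u-y)\le Ce^yp\quad(y\ge0).\tag{C.7}$$
For the second statement, note that Lemma C.1 holds along every admissible sequence. So there is $u_0$ such that $p_{n'}(x-1)\le e\,p_{n'}(x)$ for $u_0\le x\le cn'$, and $p_{n'}(u_0+1)\ge c$. Iterating gives the bound.

### C.2. Step Two: A Block of Windows

Let $Q(t)$ be the statistic $Q_n$ computed from $\xi_{t+1},\dots,\xi_{t+n}$. For fixed $A\ge1$, put $l=\lfloor An/u\rfloor$ and $F_A=\{\max_{0\le t\le l}Q(t)>u\}$.

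**Lemma C.2.** *The ratio $\mathbb P(F_A)/p$ converges to a limit $\mathcal H(A)$, and $\mathcal H(A)/A\to1$ as $A\to\infty$.*

*Proof.* All the windows contain the core $l<j\le n$, of size $n'=n-l$. Let $S^\circ$ and $Q^\circ$ be its sum and its statistic. Let $G_t$ be the sum over the other indices of window $t$, namely $t<j\le l$ and $n<j\le n+t$. Then
$$Q(t)=\Big(1-\frac{A+o(1)}u\Big)Q^\circ+\frac{2\langle S^\circ,G_t\rangle+|G_t|^2+O(l)}{\sqrt{n(n-1)}}.\tag{C.8}$$

Suppose $Q^\circ\le u-y$ with $y\ge1$. By (A.1), $y\le2u$ and $|S^\circ|\le2\sqrt{nu}$. So $F_A$ requires $\max_t|G_t|\ge cy\sqrt{n/u}$. By (A.2), this has conditional probability at most $4e^{-cy^2/A}$. Summing over unit intervals of $y$ with (C.7), which also handles large $Q^\circ$, gives
$$\lim_{y_0\to\infty}\limsup\ \mathbb P(F_A,\ |Q^\circ-u|>y_0)/p=0.\tag{C.9}$$

Now let $Q^\circ=u+y$ with $|y|\le y_0$. By Lemma C.1, outside an event of probability $o(p)$ we have $\langle\Sigma S^\circ,S^\circ\rangle=nu(1+o(1))$. Given such a core, the variables $\langle S^\circ,\xi_j\rangle/n$ outside the core are i.i.d., centered and $O(r)$, with variance asymptotic to $u/n$. By (C.8) and Donsker's theorem for triangular arrays, with $x=tu/n$,
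$$\tfrac12\{Q(t)-u\}\Rightarrow\tfrac y2+W_1(A-x)+W_2(x).$$
Here $W_1,W_2$ are independent Brownian motions with unit variance and drift $-1/2$. By (C.7), the law of $y$, divided by $p$, converges to $\frac12e^{-y/2}dy$. Integrating over $y$ gives
$$\mathcal H(A)=\mathbb E\exp\max_{0\le x\le A}\{W_1(A-x)+W_2(x)\}.$$

Tilting by $e^{W_1(A)}$ shows that $\mathcal H(A)=\mathbb E\exp\max_{x\le2A}W_1(x)$. Write this as $1+\int_0^\infty e^y\,\mathbb P\{\max_{x\le2A}W_1(x)>y\}\,dy$ and tilt at the passage time over $y$. This gives
$$\mathcal H(A)=1+\mathbb E\max_{x\le2A}\{W_1(x)+x\}=A+O(\sqrt A).\qquad∎$$

### C.3. Step Three: Distant Windows

Let $t_0=\lfloor u\rfloor n$ and $\pi_0=\mathbb P\{\max_{0\le t<t_0}Q(t)>u\}$. By Lemma C.2, $\pi_0\le Cu^2p\to0$.

**Lemma C.3.** *Let $\epsilon(A')=\limsup p^{-1}\,\mathbb P\{F_1,\ \max_{A'n/u\le t\le t_0}Q(t)>u\}$. Then $\epsilon(A')\to0$ as $A'\to\infty$.*

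*Proof.* Use the core for $A=1$. By (C.9), it suffices to work on $\{|Q^\circ-u|\le y_0\}$ for fixed $y_0$. This event has probability $O(p)$. Windows with $t\ge n$ are independent of the core, so they contribute $O(p\pi_0)=o(p)$.

For the other windows, condition on the unordered sample in the core. Its order is then uniformly random. For $l<t<n$, the sum over window $t$ is
$$\Big(1-\frac{t-l}{n'}\Big)S^\circ-(t-l)M'_{t-l}+tM''_t .$$
Here $M'_j$ is the mean of the first $j$ core vectors minus $S^\circ/n'$, and $M''_j$ is the mean of $\xi_{n+1},\dots,\xi_{n+j}$. Conditionally, both are reverse martingales with second moments at most $K^2/j$.

We have $|S^\circ|\le nr+C_{y_0}/r$, while $Q(t)>u$ requires a window sum of norm at least $nr-C/r$. Hence, if $t\ge A'/r^2$ and $A'$ is large, an exceedance forces $|M'_{t-l}|+|M''_t|\ge r/2$. By Doob's inequality, the conditional probability that this happens for some such $t$ is at most $C/A'$. ∎

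### C.4. Step Four: Exponential Limit

Put $\lambda=up/n$. Covering $[0,t_0)$ by blocks of length $An/u$ gives
$$\limsup\frac{\pi_0}{\lambda t_0}\le\frac{\mathcal H(A)}A .$$

For a lower bound, separate such blocks by gaps of length $\lceil A'n/u\rceil$. The events that a given block is the last block with an exceedance are disjoint. Each block is covered by at most $A+1$ blocks of length $n/u$ starting inside it. So Lemmas C.2 and C.3 give
$$\liminf\frac{\pi_0}{\lambda t_0}\ge\frac{\mathcal H(A)-(A+1)\epsilon(A')}{A+A'} .$$
Let $A\to\infty$ and then $A'\to\infty$. We obtain $\pi_0\sim\lambda t_0$.

Finally, divide time into stretches of length $t_0$ separated by gaps of length $n$. Distinct stretches are independent. Each gap contains an exceedance with probability $O(\lambda n)=o(\pi_0)$. Hence $\mathbb P\{\lambda T>x\}\to e^{-x}$. The bound $\mathbb P\{T>j(t_0+n)\}\le(1-\pi_0)^j$ makes $\lambda T$ uniformly integrable. So $\mathbb E[T]\sim n/(up)$, and (C.2) gives (4.5). ∎

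## D. PROOFS OF THE COROLLARIES

*Proof of Corollary 4.1.* The union bound $\mathbb P\{T^*\le t\}\le t\cdot\mathrm{SL}$ gives $\mathbb E[T^*]\ge1/(2\,\mathrm{SL})$. The scans at multiples of $B_{\max}$ are independent, so $\mathbb E[T^*]\le B_{\max}/\mathrm{SL}$. Now apply (4.3). ∎

*Proof of Corollary 5.1.* (i) By (4.1), $\Pi_d^\perp\nabla\Phi(\theta_a)=0$. So the Hessian of $a\mapsto\Phi(\theta_a)$ is the Schur complement, on $H_d$, of $vI-\Sigma_{\theta_a}$. It is positive definite at each zero. The zeros are therefore isolated, and hence finite in number.

The hypothesis at $\theta=0$ says that $v>1$. So $F$ in (B.3) is bounded below near $t=0$, and this region is exponentially negligible. Apply Laplace's method at each of the other zeros. The determinant of the Schur complement combines with the determinant in $w$ to give $\det(I-\Sigma_\theta/v)$.

(ii) Here $v=1$ and the cubic form $\kappa_3$ vanishes on $H_m$, so $\Pi_mq=0$. The function $F$ vanishes only where $t=0$ and $e\in\mathbb S$.

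Near that set, write $e=(1-|x|^2)^{1/2}\omega+x$ with $x\in H_d\cap H_m^\perp$. Equation (4.1) gives
$$\theta_{te}/t=\omega+x+t\Pi_d^\perp\tilde q+O(t^2+|x|^2).$$
Expanding $\Lambda$ to fourth order and completing the square gives
$$F=\tfrac12\big\langle(I-\Sigma)(x-t\Pi_d\tilde q),\,x-t\Pi_d\tilde q\big\rangle-\gamma(\omega)t^2+O(t^3+|x|^3).$$
The quadratic part is positive definite, uniformly in $\omega$. Rescale $(t,x)$ by $\sqrt u$ in (B.3) and use dominated convergence.

The integral in $x$ contributes $(2\pi/u)^{(d-m)/2}\prod_{m<j\le d}(1-\rho_j)^{-1/2}$. The integral in $t$ contributes
$$\int_{\sqrt{c_0}}^\infty e^{\gamma y^2}\frac{dy}y=\tfrac12E_1(c_0|\gamma|).$$
The area of $\mathbb S$ is $2\pi^{m/2}/\Gamma(m/2)$, and $w(0)=e^{-\operatorname{tr}\Sigma/2}\prod_{j>d}(1-\rho_j)^{-1/2}$. Multiplying these factors by $(u/2\pi)^{d/2}e^{-u/2}$ gives the result. ∎

*Proof of Corollary 5.2.* Write $\eta=\omega+r\eta_1+O(r^2)$ in (C.1). Then $\zeta=\omega+r(\Sigma\eta_1+q/2)+O(r^2)$. The equations give
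$$\eta_1=\tilde q-\tfrac12\Pi_mq,\qquad\zeta-\eta=\tfrac r2\Pi_mq+O(r^2).$$
Since $|\zeta|=1$,
$$\psi=\tfrac12|\eta-\zeta|^2-\tfrac12|\eta|^2+r^{-2}\Lambda(r\eta).$$
Expanding $\Lambda$ to fourth order yields
$$\psi=\frac{\kappa_3}6r+\Big\{\frac{|\Pi_mq|^2}8-\frac{\langle q,\tilde q\rangle}4+\frac{\langle q,\eta_1\rangle}2+\frac{\kappa_4}{24}\Big\}r^2+O(r^3).$$
The expression in braces equals $\gamma(\omega)$. Finally, $ur^3\to0$ if $b=o(B_0^{3/5})$, and $ur\to0$ if $b=o(B_0^{1/3})$. ∎
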